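# TUMOR SIZE AS A CLOCK FOR ONCOGENETIC TREES AND PATHWAYS

Claude

*Autonomous unpublished manuscript*

Oncogenetic trees restrict the order of genetic alterations because genotypes of tumors of unknown age cannot identify a model that allows every order. We show that one noisy size measurement per tumor can remove this obstacle. Consider the Markov model on $n\ge4$ alterations with a separate rate for every genotype and next alteration. Assume generic rates, known genotyping error rates, a continuous age distribution, and a log size equal to an increasing function of age plus independent noise. Then the data determine the probabilities of all $n!$ pathways, although the growth curve and the distributions of age and noise are unknown. Under exponential growth and regularity conditions, all rates can be estimated from $N$ tumors with error of order $N^{-1/2}$. For timed trees that branch at the root, exponential growth also yields an explicit estimator of this accuracy, and the error rates may be unknown unless the tree is a star. In contrast, a stage with finitely many values does not identify generic rates, even if it is an exact function of age.

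**Keywords:** Oncogenesis, timed tree, identifiability, surrogate, measurement error.

## 1. INTRODUCTION

Szabo and Yakovlev (2001) showed that the genotypes of a sample of tumors do not identify a mixture of all progression pathways. The oncogenetic trees of Desper *et al.* (1999) avoid this difficulty by forbidding most pathways, and Szabo and Boucher (2002) gave conditions for recovering their topology from noisy data. In their account of this theory, Szabo and Boucher (2008) left open the estimation of the timed tree, in which each edge has a rate and each tumor is observed at an unknown random age. They suggested that stage or size might stand in for age.

Later models usually fix the clock by assumption. Continuous-time conjunctive Bayesian networks (Beerenwinkel and Sullivant, 2009) and mutual hazard networks (Schill *et al.*, 2020) take the age to be exponentially distributed, and both restrict how the rates depend on the genotype. The closest work to ours is that of Gotovos *et al.* (2021). They showed that background mutations reveal the age of each tumor as their number tends to infinity.

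Here each tumor has only one extra measurement, and its age remains uncertain. We first show that stage alone does not suffice (Theorem 1). Our main result is that, for generic rates and known error rates, size identifies the pathway probabilities of the unrestricted Markov model (Theorem 2). This model has $n2^{n-1}$ rates, while the genotype distribution has only $2^n-1$ degrees of freedom. Under exponential growth we then estimate these rates without estimating the distribution of age or of noise in the final step (Theorem 3). Under the same growth law, Theorem 4 solves the estimation problem for timed trees, skewed or not, provided that the root branches or a suitable stage is also recorded.

Several of our tools have precedents. Cancelling a common unknown convolution is the idea of blind channel identification (Xu *et al.*, 1995). Identification from a limit at the earliest times was used for competing risks by Heckman and Honoré (1989). Exponential weights were used to remove measurement error by Huang and Wang (2000), who had replicate measurements. Schennach and Hu (2013) need no replicates, but they assume an additive independent error in the response, which a binary genotype does not have. The main new steps here are the rigidity statements in Lemmas 2.3 and 3.2.

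## 2. DEFINITIONS AND BASIC RESULTS

### 2.1. Description of the Data

The alterations are $M_1,\dots,M_n$, and a genotype is a subset of $\Omega=\{1,\dots,n\}$. Each of $N$ independent tumors has an unobserved age $t$ and a true genotype $X$. We record a genotype $Y$ and a surrogate for age, usually the log size $Z$. The indicators of $M_i$ in $X$ and $Y$ are $X_i$ and $Y_i$.

We use the error model of Szabo and Boucher (2002). Independently of everything else, each absent alteration is recorded with probability $\varepsilon_+$ and each present one is missed with probability $\varepsilon_-$, where $\varepsilon_++\varepsilon_-<1$. The transition matrix $K$ from $X$ to $Y$ is invertible. So if the error rates are known, the law of $(Y,Z)$ determines that of $(X,Z)$.

Distributions on genotypes are written as rows and functions as columns. The unit rows at $\emptyset$ and $\Omega$ are $e$ and $e_\Omega$, and $\mathbf 1$ is the column of ones. An *exponential polynomial* is a finite sum of real polynomials times real exponentials. Such a function has finitely many real zeros unless it vanishes identically.

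### 2.2. The Pathway Model

**Definition 1.** A *pathway model* is a continuous-time Markov chain that starts at $\emptyset$ and moves from $S$ to $S\cup\{i\}$ at rate $q(S,i)\ge0$. It is *full* if all these rates are positive. We write $Q$ for its generator, $\Lambda_S=\sum_{i\notin S}q(S,i)$ for its exit rates, and $P_t=e\exp(tQ)$.

The probability of a pathway is the product of the ratios $q(S,i)/\Lambda_S$ along it. A timed oncogenetic tree is the special case in which $q(S,i)=\lambda_i>0$ when the parent of $M_i$ is the root or belongs to $S$, and $q(S,i)=0$ otherwise.

**Definition 2.** A pathway model is *nondegenerate* if, over its reachable genotypes $S$, the numbers $\Lambda_S$ are distinct and the functions $t\mapsto P_t(S)$ are linearly independent.

**Lemma 0.** *Almost all full models are nondegenerate, and so are almost all timed trees with a given topology.*

*Proof.* If the exit rates are distinct, $Q$ has for each reachable $S$ an eigenvector $u_S$ supported on the subsets of $S$. It is given by $u_S(S)=1$ and
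$$(\Lambda_R-\Lambda_S)\,u_S(R)=\sum_{i\notin R}q(R,i)\,u_S(R\cup\{i\}),\qquad R\subsetneq S.$$
Since $P_tu_S=u_S(\emptyset)e^{-\Lambda_St}$, the model is nondegenerate if every $u_S(\emptyset)$ is nonzero. These numbers and the differences $\Lambda_R-\Lambda_S$ are rational functions of the rates, so one example suffices. Give every permitted transition that adds $M_i$ the rate $2^{-i}$, numbering parents before children in a tree. The exit rates are then distinct and decrease along transitions, so $u_S(\emptyset)>0$. □

#### 2.2.1. *Sampling and size*

The age has an unknown distribution $\varphi$ on $[0,\infty)$ and is independent of the chain. Let $t_0$ be the smallest point of its support. We assume that $t_0$ is not an isolated point of the support, which holds whenever $\varphi$ has no atoms.

Some genotypes may be more likely to enter a study than others. We allow selection weights $\delta_S>0$, with $\delta_\emptyset=1$, and put
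$$\Delta=\operatorname{diag}(\delta_S),\qquad v(t)=P_t\Delta,\qquad B=\Delta^{-1}Q\Delta .$$
Thus $v'(t)=v(t)B$, and the law of $(t,X)$ in the study is proportional to $v(t)\varphi(dt)$.

Given $t$, a surrogate is independent of $X$ and $Y$. For size we consider two models.

- *Additive model.* $Z=h(t)+\eta$. The unknown function $h$ is continuous and strictly increasing on $[0,\infty)$. The noise $\eta$ is independent of $(t,X,Y)$ and has an arbitrary unknown law.
- *Tail-ordered model.* The unknown function $P(Z\le z\mid t)$ is positive and nonincreasing in $t$. For $t<t'$, the ratio $P(Z\le z\mid t')/P(Z\le z\mid t)$ tends to $0$ as $z\to-\infty$.

The second model includes $Z=Gt+\eta$ with normal noise and an independent tumor-specific growth rate $G>0$ that is bounded away from zero.

### 2.3. Stage as a Surrogate

**Theorem 1.** *Let $Q$ be nondegenerate, let $\varphi$ have no atoms, and let $\delta\equiv1$. Suppose that the surrogate is a stage with finitely many values. Then every pathway model $\tilde Q$ close enough to $Q$, with the same reachable genotypes, gives the same joint law of genotype and stage for a suitable joint law of age and stage. If stage is a function of age, that function can be left unchanged.*

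*Proof.* For each stage $j$ of positive probability put $\varphi_j(dt)=P(\text{stage}=j\mid t)\varphi(dt)$. We look for a column $w_j$ such that
$$\int(1+P_tw_j)\,\tilde P_t\,d\varphi_j=\int P_t\,d\varphi_j .$$
This is a linear system with matrix $\int P_t^{\top}\tilde P_t\,d\varphi_j$. At $\tilde Q=Q$ the matrix is positive definite, because $P_tw$ has finitely many zeros for every $w\ne0$. So the system is solvable near $Q$, and $w_j\to0$ as $\tilde Q\to Q$.

The measures $(1+P_tw_j)\varphi_j$ are then positive. Multiplying the system by $\mathbf 1$ shows that they have the same masses as the $\varphi_j$. They define the required law of age and stage, and they have the same null sets as the $\varphi_j$. □

## 3. RECONSTRUCTION

In this section there is no sampling error. Let $Q$ be full and nondegenerate, and put $D=2^n$.

Consider the Wronskian of $P_t(\{1,2\})$ and $P_t(\{1,3\})$, and the Wronskian of the $n+1$ functions $P_t(S)$ with $|S|\ge n-1$. Linearly independent analytic functions have a nonzero Wronskian, and here it is an exponential polynomial. So the set $E(Q)$ of positive times at which either Wronskian vanishes is finite. We treat two cases.

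- **Case I.** $t_0>0$, $t_0\notin E(Q)$, and the selection weights are unknown.
- **Case II.** $t_0=0$, and it is known that $\delta\equiv1$.

Since $E(cQ)=E(Q)/c$, any given $t_0>0$ lies outside $E(Q)$ for almost every $Q$. Case II includes exponentially distributed ages.

**Theorem 2 (Reconstruction Theorem).** *Let $n\ge4$, let $Q$ be full and nondegenerate, and let the error rates be known. Within either size model, the law of $(Y,Z)$ determines the following.*

*In Case I it determines all the selection weights, and all the rates up to one common factor.*

*In Case II it determines the rates out of $\emptyset$ up to one common factor, and all the other rates up to another.*

*In both cases it determines the probabilities of all $n!$ pathways.*

A common factor cannot be avoided, because the unit of time is arbitrary. Competing models need not be full or nondegenerate, and they may have any value of $t_0$.

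The idea is to give more and more weight to small tumors. Put $\omega_s(t)=e^{-sh(t)}$ in the additive model and $\omega_s(t)=P(Z\le-s\mid t)$ in the tail-ordered model. Define
$$\pi_s=\frac{\int v(t)\,\omega_s(t)\,d\varphi}{\int v(t)\mathbf 1\,\omega_s(t)\,d\varphi},\qquad s>0.$$
The limit of $\pi_s$ is a single distribution, which is too little to determine $Q$. The way in which the limit is approached also reveals the subspaces
$$F_k=\operatorname{span}(v,vB,\dots,vB^k),\qquad v=v(t_0).$$

Let $\mathcal L$ be the linear space of matrices whose row $\Omega$ is zero and whose off-diagonal entries vanish outside the positions $(S,S\cup\{i\})$. In Case II we also require zero row sums.

> **Reconstruction algorithm**
>
> (i) Obtain the distributions $\pi_s$ from the law of the data.
>
> (ii) Rank the columns $w$ by the order of magnitude of $\pi_sw$ as $s\to\infty$. This gives the spaces $F_k$.
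>
> (iii) Solve the linear conditions $F_kA\subset F_{k+1}$ for $A\in\mathcal L$. Take a solution with positive entries at the positions $(S,S\cup\{i\})$.
>
> (iv) With $Au=0$ and $u(\emptyset)=1$, return the weights $1/u(S)$ and the generator $\operatorname{diag}(u)^{-1}A\operatorname{diag}(u)$.

Each of the first three steps needs a lemma. A tilde marks the quantities of a competing model that gives the same law of the data.

**Lemma 2.1.** *We have $\tilde\pi_s=\pi_s$ for all $s>0$.*

*Proof.* In the tail-ordered model, $\pi_s$ is the law of $X$ given $Z\le-s$.

In the additive model put $g(s)=\int v(t)e^{-sh(t)}d\varphi$. This vector is holomorphic for $\operatorname{Re}s>0$ and continuous for $\operatorname{Re}s\ge0$. For imaginary $s$,
$$E\big[1_{\{X=S\}}e^{-sZ}\big]=C\,E[e^{-s\eta}]\,g_S(s),$$
where $C$ is a normalizing constant. Characteristic functions do not vanish near zero. Hence $g_R\tilde g_S-g_S\tilde g_R$ vanishes on a segment of the imaginary axis, and by the reflection principle it vanishes identically. So $g(s)$ and $\tilde g(s)$ are proportional for $s>0$. □

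**Lemma 2.2.** *We have $\tilde F_k=F_k$ for all $k$.*

*Proof.* Put $x=\min(t-t_0,1)$ and $m_k(s)=\int x^k\omega_s\,d\varphi\big/\int\omega_s\,d\varphi$. For $0<\zeta<1$,
$$\int_{x>\zeta}\omega_s\,d\varphi\le\omega_s(t_0+\zeta),\qquad \int x^k\omega_s\,d\varphi\ge\omega_s(t_0+\zeta/2)\int_{x\le\zeta/2}x^k\,d\varphi .$$
The last integral is positive because $t_0$ is not isolated. In both size models $\omega_s(t_0+\zeta)/\omega_s(t_0+\zeta/2)\to0$. Hence $\limsup m_{k+1}/m_k\le\zeta$ for every $\zeta$, that is, $m_{k+1}/m_k\to0$.

For a column $w\ne0$, the function $v(t)w$ is not identically zero. Let $d(w)$ be its order of vanishing at $t_0$. If $d(w)=k$, then $v(t)w=(vB^kw)\,x^k/k!+O(x^{k+1})$ for $t\ge t_0$. Therefore
$$\pi_sw\sim\frac{vB^kw}{k!\,v\mathbf 1}\,m_k(s)\qquad(s\to\infty).\tag{1}$$
It follows that $d(w)>d(w')$ exactly when $\pi_sw/\pi_sw'\to0$.

By the Cayley–Hamilton theorem, a column orthogonal to $v,vB,\dots,vB^{D-1}$ has $v(t)w\equiv0$. So these rows form a basis. Thus $d$ takes exactly the values $0,\dots,D-1$, and the annihilator of $F_k$ consists of $0$ and the columns with $d(w)>k$.

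By Lemma 2.1 and Eq. (1), $\tilde v(t)w$ is not identically zero for any $w\ne0$. So the same argument applies to the competitor. The functions $d$ and $\tilde d$ have the same range and order the columns in the same way, so they are equal. □

**Lemma 2.3.** *Let $A\in\mathcal L$ satisfy $F_kA\subset F_{k+1}$ for all $k$. Then*
$$A=\alpha B+\gamma\,e^{\top}eB\tag{2}$$
*for some numbers $\alpha$ and $\gamma$. In Case I we can take $\gamma=0$.*

*Proof.* Let $u_S$ be the eigenvector of $B$ with eigenvalue $-\Lambda_S$ and $u_S(S)=1$. Nondegeneracy gives $vu_S\ne0$. Represent a row $y$ by the function
$$p(S)=\frac{yu_S}{vu_S}.\tag{3}$$
Then $vB^k$ is represented by $(-\Lambda_S)^k$. So $F_k$ becomes the space of polynomials of degree at most $k$, evaluated at the $D$ distinct points $\Lambda_S$.

The columns supported on the subsets of $S$ form an $A$-invariant space with basis $\{u_R:R\subset S\}$. Hence the map $y\mapsto yA$ is represented by an operator of the form
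$$(\hat Ap)(S)=\sum_{R\subset S}a_{SR}\,p(R).$$
By assumption $\hat A$ raises degrees by at most one. Therefore the commutator
$$(Cp)(S)=\big(\hat A(\Lambda p)-\Lambda\hat Ap\big)(S)=\sum_{R\subsetneq S}a_{SR}(\Lambda_R-\Lambda_S)\,p(R)$$
raises degrees by at most two.

We claim that $a_{SR}=0$ whenever $\emptyset\ne R\subsetneq S\ne\Omega$. The proof is by induction on $m=|S|$, where $2\le m\le n-1$. Let $p$ be the product of the factors $\Lambda-\Lambda_{R'}$ over all proper subsets $R'\ne R$ of $S$. It has degree $2^m-2$, so $Cp$ has degree at most $2^m$. Since $p(\emptyset)=0$, the induction hypothesis shows that $Cp$ vanishes at every genotype with fewer than $m$ elements.

The number of these genotypes is $n+1\ge5$ if $m=2$. If $m\ge3$ it is at least
$$\sum_{j<m}\binom{m+1}{j}=2^{m+1}-m-2 .$$
In both cases it exceeds $2^m$. So $Cp=0$, and evaluating at $S$ gives $a_{SR}=0$.

Next, $\hat A(\Lambda-\Lambda_\emptyset)$ has degree at most two and vanishes at $\emptyset$. It therefore equals $(\Lambda-\Lambda_\emptyset)\ell_1$, where $\ell_1$ has degree at most one. By the claim, $a_{SS}=\ell_1(S)$ for $S\ne\emptyset,\Omega$. Put $\ell_2=\hat A1-\ell_1$, which also has degree at most one. Then for every $p$,
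$$\hat Ap=\ell_1p+p(\emptyset)\,\ell_2\qquad\text{at all }S\ne\Omega .$$
The difference of the two sides has $D-1$ zeros, so it vanishes entirely if $p$ has degree at most $D-3$. In terms of matrices, there are numbers $\alpha,\beta,\gamma_0,\gamma$ and a column $w$ such that
$$A=\alpha B+\beta I+e^{\top}(\gamma_0v+\gamma vB)+w\,e_\Omega,\qquad vB^kw=0\quad(k\le D-3).\tag{4}$$

In Case I, the entries $(\emptyset,S)$ of Eq. (4) give $\gamma_0v_S(t_0)+\gamma v_S'(t_0)=0$ for $S=\{1,2\}$ and $S=\{1,3\}$. The first Wronskian is nonzero at $t_0$, so $\gamma_0=\gamma=0$. The entries $(S,\Omega)$ now give $w(S)=0$ for $|S|\le n-2$. Since $vB^kw=0$ for $k\le n$ and the second Wronskian is nonzero, $w=0$. Finally, row $\Omega$ gives $\beta=0$.

In Case II, $v=e$ and $A\mathbf 1=B\mathbf 1=0$. Hence $w=-\beta\mathbf 1-\gamma_0e^{\top}$. The entries $(\{1\},\Omega)$ and $(\emptyset,\Omega)$ give $\beta=\gamma_0=0$, and Eq. (2) follows. □

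*Proof of the Reconstruction Theorem.* The matrix $\tilde B$ belongs to $\mathcal L$ and maps $\tilde F_k$ into $\tilde F_{k+1}$. By Lemmas 2.2 and 2.3 it has the form (2). Every genotype is reachable in the competing model, since $\tilde v(t)w\not\equiv0$ for $w\ne0$. So
$$\tilde B=c\,\big(B+(\kappa-1)\,e^{\top}eB\big)\tag{5}$$
with $c,\kappa>0$, and $\kappa=1$ in Case I. In Case II this is the assertion, because $B=Q$ and $\tilde B=\tilde Q$.

In Case I, the right null space of $B$ is spanned by $\Delta^{-1}\mathbf 1$. Hence $\tilde\Delta=\Delta$ and $\tilde Q=cQ$. In both cases the ratios $q(S,i)/\Lambda_S$ are unchanged. □

## 4. PARAMETER ESTIMATION

The Reconstruction Theorem uses a limit, and it gives no rate of convergence. We now show that under exponential growth bounded values of $s$ suffice. Choose the unit of time so that
$$Z=t+\eta,\qquad E[e^{-s\eta}]<\infty\ \text{ for all }s>0.\tag{6}$$
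The law of $\eta$ is still unknown. The moment condition holds for normal noise, and whenever recorded sizes are bounded away from zero.

Equation (6) also covers growth that depends on the genotype. Suppose that true log size grows at speed $g_S>0$ in genotype $S$, and use it as the clock $t$. The genotype then follows a pathway model with rates $q(S,i)/g_S$ and the same pathway probabilities. The sampling assumption now concerns the true size at diagnosis.

For $B'\in\mathcal L$ near $B$, let $-\Lambda'_S$ and $u'_S$ be its eigenvalues and eigenvectors, with $u'_S(S)=1$. Define
$$G_S(s;B')=E\big[(K^{-1}u'_S)(Y)\,e^{-sZ}\big],\qquad L_S=\log|G_S/G_\Omega|,$$
$$H_{RS}(s;B')=L_S(s+\Lambda'_R)-L_S(s)-L_R(s+\Lambda'_S)+L_R(s).$$

Put $\rho(s)=\int e^{-s(t-t_0)}d\varphi$. At $B'=B$ the noise cancels from $G_S/G_\Omega$, and $L_S(s)$ equals $\log\rho(s+\Lambda_S)-\log\rho(s)$ plus a constant. The function $\rho$ then cancels as well:
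$$H_{RS}(s;B)=0\qquad\text{for all }R,S\text{ and }s>0.\tag{7}$$
These estimating equations involve neither unknown distribution.

**Theorem 3.** *Assume the hypotheses of Theorem 2, in Case I or II, and Eq. (6). Suppose that $\varphi([t_0,t_0+x])\sim c_0x^a$ as $x\downarrow0$, for unknown $c_0,a>0$. Suppose also that the rates and weights lie in a known compact subset of the positive orthant. Then there is an estimator of all the rates, and in Case I of all the weights, whose error multiplied by $\sqrt N$ converges in law to a centered normal vector.*

We need a global and a local uniqueness statement. In their proofs, time is measured from $t_0$, and $E_s$ denotes expectation under $e^{-st}\varphi(dt)/\rho(s)$. We now take $m_k(s)=E_st^k$, which differs from the earlier $m_k$ by an exponentially small amount. The assumption on $\varphi$ gives $\int t^ke^{-st}d\varphi\sim c_0a\,\Gamma(a+k)s^{-a-k}$. Hence
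$$m_k(s)\sim(a)_k\,s^{-k},\qquad (a)_k=a(a+1)\cdots(a+k-1).\tag{8}$$

**Lemma 3.1.** *Any competitor with $Z=t+\eta$, and with arbitrary distributions of age and noise, has $\tilde B=B$.*

*Proof.* Lemma 2.1 does not use the assumption on $\tilde t_0$. If $\tilde t_0$ were isolated, $\pi_s$ would converge exponentially fast, contrary to Eqs. (1) and (8). So Theorem 2 applies, Eq. (5) holds, and $\tilde v$ is proportional to $v$.

By induction, Eq. (5) gives $v\tilde B^k\equiv\kappa c^k\,vB^k$ modulo $F_{k-1}$ for $k\ge1$. Applying Eq. (1) to both models yields $\kappa c^k\tilde m_k\sim m_k$. In particular $-\tilde\rho'/\tilde\rho\sim\tilde a/s$, where $\tilde a=a/(\kappa c)$. So $\tilde\rho$ is regularly varying with index $-\tilde a$.

The monotone density theorem (Bingham *et al.*, 1987, Section 1.7) states that a regularly varying function $f$ of index $-b<0$ with monotone derivative satisfies $-f'(s)\sim bf(s)/s$. Applied repeatedly, it gives $\tilde m_k\sim(\tilde a)_ks^{-k}$. Thus $(a)_k=\kappa c^k(\tilde a)_k$ for $k=1,2,3$, and
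$$c=\frac{a+1}{\tilde a+1}=\frac{a+2}{\tilde a+2}.$$
Hence $\tilde a=a$ and $c=\kappa=1$. □

**Lemma 3.2.** *Let $A\in\mathcal L$. Suppose that the derivative of $H_{RS}(s;B+\vartheta A)$ at $\vartheta=0$ vanishes for all $R,S$ and all $s\in[1,2]$. Then $A=0$.*

*Proof.* Let $z(t)$ be the derivative of $v\exp(t(B+\vartheta A))$ at $\vartheta=0$. Then
$$z'(t)=z(t)B+v(t)A,\qquad z(0)=0,\qquad z(t)=O(t).\tag{9}$$
Put
$$y_S(t)=\frac{z(t)u_S}{vu_S},\qquad b_S(s)=\frac{\int y_S(t)e^{-st}d\varphi}{\rho(s+\Lambda_S)},\qquad r_S=b_S-b_\Omega .$$
For $B'=B+\vartheta A$ we have $v\exp(tB')u'_S=(vu'_S)e^{-\Lambda'_St}$. Therefore
$$\int v(t)u'_S\,e^{-st}d\varphi=(vu'_S)\,\rho(s+\Lambda'_S)\,\big(1-\vartheta b_S(s)+O(\vartheta^2)\big).$$
The first two factors cancel exactly in $H_{RS}$. With the notation $\nabla_Sf(s)=f(s+\Lambda_S)-f(s)$, the hypothesis becomes
$$\nabla_Rr_S=\nabla_Sr_R .\tag{10}$$
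By analyticity this holds for all $s>0$.

*A common potential.* The bound $y_S(t)=O(t)$ and the asymptotics preceding Eq. (8) give $b_S^{(j)}(s)=O(s^{-1-j})$ for every $j\ge0$. Fix $R\ne\Omega$ and define
$$\xi(s)=-\sum_{l\ge0}r_R'(s+l\Lambda_R).$$
Then $\xi^{(j)}(s)=O(s^{-1-j})$. By Eq. (10) the sum for $\nabla_S\xi$ telescopes to $r_S'$. Hence $r_S(s)=\int_s^{s+\Lambda_S}\xi$, since both sides tend to zero. It follows that
$$E_sy_S=\Psi_s(\Lambda_S),\qquad \Psi_s(\lambda)=\frac{\rho(s+\lambda)}{\rho(s)}\Big(b_\Omega(s)+\int_s^{s+\lambda}\xi\Big).\tag{11}$$
By the Leibniz rule, $\Psi_s^{(k)}(\lambda)=O(s^{-k})$ uniformly for $0\le\lambda\le\max_S\Lambda_S$.

*Reduction to two parameters.* By Taylor's formula, $\Psi_s$ is within $O(s^{-k-1})$ of a polynomial of degree at most $k$. In the representation (3), this says that $E_sz(t)$ is within $O(s^{-k-1})$ of $F_k$.

Let $w$ annihilate $F_k$. If $z(t)w$ had a zero of exact order $d\le k$ at $0$, then $|E_sz(t)w|$ would be of exact order $s^{-d}$ by Eq. (8). This is impossible, so $z^{(k)}(0)\in F_k$ for every $k$. Equation (9) now gives
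$$vB^kA=z^{(k+1)}(0)-z^{(k)}(0)B\in F_{k+1}.$$
By Lemma 2.3, $A$ has the form (2). Induction in Eq. (9) then shows that $z^{(k)}(0)\equiv(k\alpha+\gamma)\,vB^k$ modulo $F_{k-1}$ for $k\ge1$.

*The two parameters vanish.* Take the divided difference of Eq. (11) over any $k+1$ of the points $\Lambda_S$. This functional annihilates $F_{k-1}$ and has the value $(-1)^k$ at $vB^k$. The right side gives $\Psi_s^{(k)}(0)/k!+O(s^{-k-1})$. So for $k=1,2,3$,
$$(k\alpha+\gamma)\,m_k=\sum_{j=1}^k\binom kj m_{k-j}\,(-1)^j\xi^{(j-1)}+O(s^{-k-1}).\tag{12}$$

The case $k=1$ gives $s\xi(s)\to-\tau$, where $\tau=(\alpha+\gamma)a$. The functions $x\mapsto s\xi(sx)$ have bounded derivatives of every order on $[1/2,2]$, and they converge to $-\tau/x$. So their derivatives converge too, and $(-1)^js^j\xi^{(j-1)}(s)\to\tau\,(j-1)!$. Substituting this and Eq. (8) into Eq. (12) gives
$$k\alpha+\gamma=\tau\sum_{j=0}^{k-1}\frac1{a+j},\qquad k=1,2,3.$$
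Thus $\alpha=\tau/(a+1)=\tau/(a+2)$. Hence $\tau=\alpha=\gamma=0$. □

*Proof of Theorem 3.* We first construct a consistent pilot estimate. Consider the models with $Z=t+\eta$, with rates and weights in the given compact set, and with arbitrary laws of age and noise. Choose one whose law of $(Y,Z)$ minimizes, up to $1/N$, the Prokhorov distance to the empirical law. The fitted laws converge almost surely to the true law.

In each fitted model $t$ and $\eta$ are independent, and their sums form a tight sequence. Hence there are constants $a_N$ such that $t-a_N$ and $\eta+a_N$ are tight (Parthasarathy, 1967, Theorem III.2.2). The $a_N$ are bounded below because $t\ge0$. They are bounded above because otherwise the fitted probability of $X=\Omega$ would approach one along a subsequence. So every subsequence of the fitted models has a further subsequence that converges to a model with the true law of $(Y,Z)$. By Lemma 3.1 the fitted matrices converge to $B$.

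Now replace the expectations in $H_{RS}$ by sample means, and put
$$\mathcal M_N(B')=\sum_{R,S}\int_1^2\hat H_{RS}(s;B')^2\,ds,\qquad B'\in\mathcal L .$$
Let $\hat B$ be the critical point of $\mathcal M_N$ nearest to the pilot estimate, or the pilot itself if there is no such point.

By Eq. (6), every derivative in $s$ of $e^{-sZ}$ has a square-integrable bound on compact subsets of $(0,\infty)$. The central limit theorem in Sobolev spaces therefore applies. It shows that the sample means converge at rate $\sqrt N$ with Gaussian limits, uniformly on such sets and together with any fixed number of derivatives.

Consequently $\mathcal M_N$ converges in $C^2$ near $B$. Its limit vanishes at $B$ by Eq. (7), and has a positive definite Hessian there by Lemma 3.2. With probability tending to one, $\mathcal M_N$ thus has exactly one critical point in a small fixed ball around $B$. This point converges to $B$ and equals $\hat B$. By Eq. (7), $\sqrt N$ times the gradient of $\mathcal M_N$ at $B$ is asymptotically centered normal. A Taylor expansion gives the same for $\sqrt N(\hat B-B)$. Finally, step (iv) of the algorithm expresses the rates and weights as smooth functions of $B$. □

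## 5. ESTIMATION OF TIMED TREES

For a tree the rates can be found one at a time from scalar equations. No genericity is needed, and neither is any condition on $\varphi$ near $t_0$.

As an example, let $M_1$ and $M_2$ be children of the root, observed without error. Selecting the tumors that lack $M_1$ reweights their ages by $e^{-\lambda_1t}$. Weighting all tumors by $e^{-\lambda_1Z}$ has the same effect on the ages, whatever the noise. So $\lambda_1$ is the solution of
$$P(X_2=1\mid X_1=0)=\frac{E[X_2e^{-\lambda Z}]}{E[e^{-\lambda Z}]}.$$

**Definition 3.** A *companion* of $M_i$ is a bounded observed variable $V$ such that $E[V\mid t]$ is nondecreasing and not almost surely constant. Given $t$, it must be independent of $\eta$ and of the true and recorded alterations on the path from the root to $M_i$.

If the root has at least two children, every alteration has a companion: take $Y_j$ for a child $M_j$ of the root in another branch. In any tree, a stage that satisfies Definition 3 can serve as well.

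**Theorem 4.** *Let $T$ be a timed oncogenetic tree with arbitrary positive rates. Assume Eq. (6), $\delta\equiv1$, and that $\varphi$ has infinite support. Suppose that the root has at least two children, or that a stage is recorded which is a companion of every alteration. The error rates may be unknown, unless every alteration is a child of the root. Then $T$ can be recovered with probability tending to one. The rates and error rates have explicit estimators whose errors multiplied by $\sqrt N$ are asymptotically centered normal.*

**Lemma 4.1.** *Let $i\ne j$ and $a\le b$. The function*
$$s\mapsto E\big[(Y_j-a)(b-Y_i)\,e^{-sZ}\big]\tag{13}$$
*vanishes on $[1,2]$ if and only if $M_i$ is an ancestor of $M_j$ and $(a,b)=(\varepsilon_+,1-\varepsilon_-)$.*

*Proof.* Put $\sigma=1-\varepsilon_+-\varepsilon_-$, $\alpha=(a-\varepsilon_+)/\sigma$ and $\beta=(b-\varepsilon_+)/\sigma$. The function (13) equals $\sigma^2E[e^{-s\eta}]\int f(t)e^{-st}d\varphi$, where
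$$f(t)=E[(X_j-\alpha)(\beta-X_i)\mid t].$$
If it vanishes, then $f=0$ on the support of $\varphi$, by uniqueness of Laplace transforms. As $f$ is an exponential polynomial, it vanishes identically.

Taking $t=0$ and $t\to\infty$ gives $\alpha\beta=0$ and $(1-\alpha)(\beta-1)=0$. Since $\alpha\le\beta$, we get $(\alpha,\beta)=(0,1)$. Then $f=0$ says that $M_j$ never occurs without $M_i$, so $M_i$ is an ancestor of $M_j$. The converse is immediate. □

Now let $M_1,\dots,M_d$ be a path from the root, let $V$ be a companion of $M_d$, and put $X_0=1$. For $x>0$ define
$$\Pi_l(x)=\prod_{r=1}^{l}\Big(1-\frac{x}{\lambda_r}\Big),\qquad U(x)=\sum_{l=1}^d\Pi_{l-1}(x)\,(X_{l-1}-X_l),$$
$$W(x)=E\left[U(x)\Big(V-\frac{E[Ve^{-xZ}]}{E[e^{-xZ}]}\Big)\right].$$
This formula uses only the rates $\lambda_1,\dots,\lambda_{d-1}$. Its value is unchanged if each $X_l$ with $l\ge1$ is replaced by the observable $(Y_l-\varepsilon_+)/\sigma$.

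**Lemma 4.2.** *We have $W(x)=(x-\lambda_d)\,\Pi_{d-1}(x)\,C(x)$, where $C$ is smooth and strictly positive on $(0,\infty)$.*

*Proof.* Let $p_l(t)=E[X_{l-1}-X_l\mid t]$. These functions satisfy $p_1'=-\lambda_1p_1$ and $p_l'=\lambda_{l-1}p_{l-1}-\lambda_lp_l$. Also $\lambda_l(\Pi_l-\Pi_{l-1})=-x\Pi_{l-1}$. So $f(t)=E[U(x)\mid t]$ solves
$$f'=-xf+(x-\lambda_d)\,\Pi_{d-1}(x)\,p_d,\qquad f(0)=1 .$$
Hence
$$f(t)=e^{-xt}\big(1+(x-\lambda_d)\Pi_{d-1}(x)J_x(t)\big),\qquad J_x(t)=\int_0^te^{xy}p_d(y)\,dy .$$

The ratio in the definition of $W$ is the mean of $E[V\mid t]$ under the law proportional to $e^{-xt}\varphi(dt)$. The stated formula follows, with $C(x)$ equal to $E[e^{-xt}]$ times the covariance of $J_x(t)$ and $E[V\mid t]$ under that law. The first of these functions is strictly increasing, and the second is nondecreasing and nonconstant. So the covariance is positive. □

*Proof of Theorem 4.* For each pair $(i,j)$, integrate the square of the sample version of (13) over $[1,2]$, and minimize over $-1\le a\le b\le2$. By Lemma 4.1 the minimum is $O_P(1/N)$ if $M_i$ is an ancestor of $M_j$. Otherwise it converges to a positive constant. The threshold $N^{-1/2}$ therefore recovers all ancestor relations, and hence $T$, with probability tending to one.

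For an ancestor pair, the minimizer estimates $(\varepsilon_+,1-\varepsilon_-)$. At this point the derivatives of (13) in $a$ and $b$ are $-\sigma E[(1-X_i)e^{-sZ}]$ and $\sigma E[X_je^{-sZ}]$. They are linearly independent functions of $s$ by the argument of Lemma 4.1, because $E[1-X_i\mid t]$ and $E[X_j\mid t]$ are not proportional. Asymptotic normality follows as in the proof of Theorem 3.

Estimate the rates from the root outwards. By Lemma 4.2, the divided difference $W[\lambda_1,\dots,\lambda_{d-1},x]$ is a nonzero constant times $(x-\lambda_d)C(x)$. This holds also when some rates coincide. Its only positive zero is $\lambda_d$, and that zero is simple. Form its sample version using the earlier estimates, and let $\hat\lambda_d$ be the zero with the smallest $|\log x|$.

The sample version converges in $C^1$ on compact subsets of $(0,\infty)$. With probability tending to one, it has exactly one zero in any given compact interval around $\lambda_d$. So $\hat\lambda_d$ is consistent. Divided differences of smooth functions are smooth in their nodes. The implicit function theorem and the delta method now give joint asymptotic normality, by induction on $d$. □

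## 6. DISCUSSION

The two surrogates proposed by Szabo and Boucher (2008) behave differently. Stage supplies finitely many genotype distributions, and an unknown age distribution can reproduce them under any nearby rates. Size supplies a continuous family of distributions, and the spaces $F_k$ of this family do not depend on the growth curve or the noise. For generic rates and known error rates, this is enough to identify the order of alterations without a tree assumption.

The results have limits. They assume Markov progression and a surrogate that is independent of genotype given the clock. The weights $\delta_S$ describe selection into the study, and they do not describe a detection hazard that acts over the whole history of a tumor. Theorem 2 gives no rate of convergence for an unknown growth curve. Theorem 3 is asymptotic for fixed $n$. We have not bounded its variance, which may be very large, and its pilot step is not an efficient algorithm. The estimator of Theorem 4 is simple to compute, but we have not tested it on data. The full model remains open for $n\le3$ and for unknown error rates.
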